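\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\title{Learning curves for Gaussian processes of bounded variance:
Worst case optimal bounds from eigenfunction statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\LL}{{\mathbf\Lambda}}
\newcommand{\II}{{\mathbf I}}
\newcommand{\GG}{{\mathbf G}}
\newcommand{\ff}{{\mathbf f}}
\newcommand{\ev}{{\mathbf e}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of the covariance function do not fix the learning curve of
Gaussian process regression, and Sollich and Halees asked what further
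information does. We determine how much is gained from the averages of
products of up to $2k$ eigenfunctions, assuming independent inputs and a
correct prior of variance at most one. From these averages we construct a
bound on the learning curve, a lower one for odd $k$ and an upper one for
even $k$. At noise variance $\sigma^2>0$ it is accurate to a factor
$\coth^2(k\arsinh\sigma)$ in the expected number of examples. Without noise,
it is accurate to an added noise variance $\tan^2[\pi/(2k+2)]$. A solvable
scenario shows that no bound using the same information can improve either
constant. For $0<\sigma\le1$, the order needed to guarantee a relative error
$\delta\to0$ is $2k\sim\ln(1/\delta)/\arsinh\sigma$. Without noise, no finite
order even fixes the decay exponent: for every $k$ and every normalized
spectrum $\lam_i\asymp i^{-r}$, $r>1$, we construct two scenarios with
identical averages whose learning curves decay as $n^{-(r-1)}$ and
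$n^{-(r-1)/r}$.
\end{abstract}

\section{Introduction: Eigenfunction statistics}

Much of the theory of learning curves for Gaussian process (GP) regression is
phrased in terms of the eigenvalues of the covariance function. Apart from
the noise level, they are the only input to the lower bounds of \citet{MW}
and \citet{OV}, and to the approximations of \citet{SH}. The latter authors
also showed, by example, that equal spectra can give quite different learning
curves. They left open what has to be added to the spectrum to make accurate
predictions in all cases. Their own calculation suggests a candidate. When
they try to correct their best approximation, averages of products of four
eigenfunctions appear, followed by a hierarchy of equations that does not
close.

Our aim is to find out exactly what eigenfunction averages of a given order
can achieve, however they are used. We first construct a bound from them and
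derive guarantees on its accuracy (Sec.~\ref{sec:bounds}). After a comparison
with earlier work (Sec.~\ref{sec:comparison}), we show that these guarantees
are the best possible (Sec.~\ref{sec:optimal}). Finally, we show that the
obstruction is present for every power law spectrum
(Sec.~\ref{sec:spectra}). Optimality is always meant in the worst case over
covariance functions and input distributions with prior variance at most one.

By a {\em scenario} we mean an input distribution together with a covariance
function
\[
C(x,x')=\sum_i\lam_i\phi_i(x)\phi_i(x'),\qquad
\av{\phi_i\phi_j}_x=\delta_{ij},\qquad C(x,x)\le1 .
\]
There may be finitely or countably many eigenvalues $\lam_i>0$. As in
\citet{SH}, we call the scenario {\em uniform} if $C(x,x)=1$ for all $x$. The
target function is drawn from the zero mean GP with covariance $C$. It is
observed at $n$ independent random inputs $x_l$, with independent Gaussian
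noise of variance $\sigma^2$, and the learner uses the correct prior and
noise level.

Let $\ff(x)\in\ell^2$ have components $f_i=\lam_i^{1/2}\phi_i(x)$, so that
$\|\ff\|\le1$. The target is a linear combination of the $f_i$ with standard
normal coefficients. The learning curve, i.e.\ the average squared error of
the posterior mean at a new input, is
\begin{equation}
\eps(n,\sigma^2)=\tr\LL\av{\Big(\II+\sigma^{-2}\sum_{l=1}^n
\ff(x_l)\ff(x_l)\T\Big)^{-1}}
\label{eps}
\end{equation}
where $\LL={\rm diag}(\lam_i)$. The matrix being averaged is the posterior
covariance of the coefficients. All curves at $\sigma=0$ are defined by the
limit $\sigma\to0$. To express a loss in sample size, we let each example be
retained independently with probability $\rho$ and write
\[
\eps(n,\sigma^2;\rho)=\sum_{j=0}^n\binom nj\rho^j(1-\rho)^{n-j}\,
\eps(j,\sigma^2).
\]
The same notation will be used for bounds.

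The {\em statistics of order $2k$} of a scenario consist of its eigenvalues
and all the averages
\[
\av{\phi_{i_1}(x)\cdots\phi_{i_{2j}}(x)}_x,\qquad j\le k .
\]
For $k=1$ this is just the spectrum. Averages of odd order will not be needed
for our bounds. They all vanish in our counterexamples, so supplying them
would not help.

It is useful to have a rough picture of what to expect. A new example at $x$
lowers the error by a quadratic form in $\ff(x)$ divided by $\sigma^2+q$.
Here $q$ is the current posterior variance at $x$, which is also quadratic in
$\ff(x)$ and lies in $[0,1]$. The statistics of order $2k$ would give the
average gain exactly if $1/(\sigma^2+q)$ were a polynomial of degree $k-1$.
Near the end of an interval, such polynomials resolve distances of order
$1/k^2$. This suggests that the statistics leave an uncertainty equivalent to
a noise variance of order $1/k^2$, whatever the value of $n$.

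\section{Bounds of finite order}
\label{sec:bounds}

We begin by writing the average in (\ref{eps}) as a matrix element. Define a
{\em sampler} to be a real Hilbert space $\cH$ with a unit vector $\Omega$
and self-adjoint operators $F_i$ obeying $\sum_iF_i^2\le\II$. The map
$F:h\mapsto\sum_i\ev_i\otimes F_ih$ from $\cH$ to $\ell^2\otimes\cH$, where
the $\ev_i$ are the coordinate vectors, then has norm at most one. Take one
copy of $\cH$ for each example, and let $F^{(l)}$ act on the $l$-th copy. The
{\em curve} of the sampler is
\begin{equation}
\sum_i\lam_i\Big(v_i,\Big[\II+\sigma^{-2}\sum_{l=1}^n
F^{(l)}F^{(l)*}\Big]^{-1}v_i\Big),\qquad v_i=\ev_i\otimes\Omega^{\otimes n},
\label{curve}
\end{equation}
with round brackets denoting the scalar product. If $\cH=L^2$ is the space of
square integrable functions of $\ff$, $\Omega$ is the constant $1$, and $F_i$
is multiplication by $f_i$, this is the true learning curve (\ref{eps}).

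We now truncate this sampler. Multiplying $\ff$ by an independent random sign
changes neither (\ref{eps}) nor the statistics of even order, so we may take
the distribution of $\ff$ to be symmetric. Let $\cP\subset L^2$ be the
closure of the polynomials of degree at most $k$ in the $f_i$, and $\Pi$ the
orthogonal projection onto $\cP$. We define $\eps_k(n,\sigma^2)$ as the curve
of the sampler
\begin{equation}
\cH=\cP,\qquad\Omega=1,\qquad F_i=\Pi f_i\Pi .
\label{trunc}
\end{equation}
This is a sampler because $\sum_i\|\Pi f_ih\|^2\le\|h\|^2$. The scalar
products of polynomials in $\cP$, and the matrix elements of $f_i$ between
them, are averages of degree at most $2k+1$. Those of odd degree vanish.
Hence {\em $\eps_k$ depends only on the statistics of order $2k$.}%
\footnote{For $\sigma>0$ and a given precision, finitely many modes suffice.
If $\eps^{(N)}$ is the learning curve with the modes $i>N$ deleted, then
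$\eps^{(N)}\le\eps\le\eps^{(N)}+[1+n/(4\sigma^2)]\sum_{i>N}\lam_i$. The first
inequality follows by revealing the deleted coefficients to the learner. For
the second, use the predictor of the truncated model, whose map from outputs
to coefficients has norm at most $1/(2\sigma)$.}
Moreover, the projections have no effect on a product of at most $k$ of the
$F_i$ applied to $\Omega$. Splitting a longer product in the middle gives
\begin{equation}
(\Omega,F_{i_1}\cdots F_{i_{2j}}\Omega)=\av{f_{i_1}\cdots f_{i_{2j}}},
\qquad j\le k .
\label{moments}
\end{equation}

To see that $\eps_k$ is a bound, note that even and odd functions of $\ff$
are orthogonal, so that $\Pi$ preserves parity. The subspace
$\cE=\ell^2\otimes\cP_{\rm even}^{\otimes n}$ contains the $v_i$ and is
invariant under each $F^{(l)}F^{(l)*}$. We can therefore evaluate
(\ref{curve}) within $\cE$.

If $k$ is odd, the even polynomials in $\cP$ have degree at most $k-1$. For
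them $F_iF_jh=\Pi f_if_jh$, so the operator in square brackets in
(\ref{curve}) is the compression to $\cE$ of the true one, which we call $M$.
Compression restricts the maximum in
$(v,M^{-1}v)=\max_h[2(v,h)-(h,Mh)]$ to $h\in\cE$, and can only lower it.

If $k$ is even, consider on $\ell^2\otimes L^2$ the operator with entries
$f_i\Pi f_j$. It is nonnegative, and is dominated by $\ff\ff\T$ because
$\Pi\le\II$. For even $h$, the function $\Pi f_jh$ is odd and so lies in the
closure of the polynomials of degree at most $k-1$. Thus $f_i\Pi f_j$
preserves $\cP_{\rm even}$ and coincides there with $F_iF_j$. Inversion
reverses the order of positive operators, so this time the matrix element can
only increase. Altogether,
\begin{equation}
\eps_k\le\eps\quad(k\mbox{ odd}),\qquad\eps_k\ge\eps\quad(k\mbox{ even}).
\label{sign}
\end{equation}

How close are these bounds? For $\sigma\ge0$, $\tau>0$ and $0<\rho\le1$, call
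$(\sigma,\tau,\rho)$ {\em admissible} if there is a polynomial $p$ of degree
at most $k-1$ with
\begin{equation}
\frac{\rho}{\tau^2+q}\le p(q)\le\frac1{\sigma^2+q}\qquad(0<q\le1).
\label{adm}
\end{equation}
We claim the following. {\em Let $\eps_A$ and $\eps_B$ each be either the
learning curve of a scenario with given statistics of order $2k$, or the
bound $\eps_k$ for those statistics. If $(\sigma,\tau,\rho)$ is admissible,
then}
\begin{equation}
\eps_A(n,\sigma^2)\le\eps_B(n,\tau^2;\rho)\qquad\mbox{\em for all }n .
\label{main}
\end{equation}

By (\ref{moments}), we are comparing two samplers $A$ and $B$ with the same
even moments up to order $2k$. Assume first that $\sigma>0$. Start with $n$
examples from $B$, each with noise variance $\tau^2$ and retained with
probability $\rho$. Replace them one at a time by examples from $A$ that have
noise variance $\sigma^2$ and are always retained. It is enough to show that
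no single replacement increases any of the matrix elements in (\ref{curve}).

Fix $i$, and fix which of the other $n-1$ examples are retained. Let $\GG$ be
the inverse in (\ref{curve}) formed from those examples alone, so that
$0\le\GG\le\II$. Its entries $G_{ab}$, indexed by modes, are operators on the
spaces of the other examples. Apply $\GG$ to the tensor product of $\ev_i$
with their vectors $\Omega$, and write the result as
$\sum_a\ev_a\otimes\xi_a$. By the Woodbury identity, adding the remaining
example with noise variance $s^2$ lowers the matrix element by
\begin{equation}
\big(\zeta,(s^2+Q)^{-1}\zeta\big),\qquad
\zeta=\sum_a\xi_a\otimes F_a\Omega,\qquad
Q=F^*\GG F=\sum_{ab}G_{ab}\otimes F_aF_b .
\label{gain}
\end{equation}
Since $0\le Q\le\II$, the spectral theorem turns this into
$\int d\mu(q)/(s^2+q)$ for a positive measure $\mu$ on $[0,1]$. The moments
of this measure are
\[
(\zeta,Q^j\zeta)=\sum
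(\xi_a,G_{a_1b_1}\cdots G_{a_jb_j}\xi_b)\,
(\Omega,F_aF_{a_1}F_{b_1}\cdots F_{a_j}F_{b_j}F_b\Omega),
\]
summed over all mode indices. (For infinitely many modes, cut off the sums
and take the limit. The truncations of $F$ and $F^*$ are uniformly bounded
and converge strongly.) The last factor contains $2j+2$ operators. So the
measures $\mu_A$ and $\mu_B$ have the same moments up to degree $k-1$, and
\[
\rho\int\frac{d\mu_B}{\tau^2+q}\le\int p\,d\mu_B=\int p\,d\mu_A
\le\int\frac{d\mu_A}{\sigma^2+q},
\]
where (\ref{adm}) has been extended to $q=0$ by continuity. The example from
$A$ thus gains at least as much as the one it replaces, which proves
(\ref{main}) for $\sigma>0$. If $(0,\tau,\rho)$ is admissible, let $K$ be the
maximum of $p$ on $[0,1]$. The polynomial $p/(1+K\sigma^2)$ shows that
$(\sigma,\tau,\rho/(1+K\sigma^2))$ is admissible for every $\sigma>0$, and
letting $\sigma\to0$ completes the proof.

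What remains is a problem about polynomials in one variable, which we treat
in App.~\ref{app:poly}. In terms of
\[
z=k\arsinh\sigma,\qquad\tau_k=\tan\frac{\pi}{2k+2},
\]
the results are:
\begin{align}
\tau=\sigma>0:&\quad\mbox{admissible if and only if }\rho\le\tanh^2z;
\label{res_rho}\\
\sigma=0,\ \rho=1:&\quad\mbox{admissible if and only if }\tau\ge\tau_k;
\label{res_tau}\\
\sigma>0,\ \rho=1:&\quad\mbox{admissible if }\
\tau^2\ge\sigma^2+\min\Big\{\tau_k^2,\ \sigma^2\frac{3+z^2}{\sinh^2z}\Big\}.
\label{res_noise}
\end{align}
For odd $k$ and $\sigma>0$, for example, we obtain
\[
\eps_k(n,\sigma^2)\le\eps(n,\sigma^2)\le
\min\big\{\eps_k(n,\sigma^2;\tanh^2z),\ \eps_k(n,\sigma^2+\tau_k^2)\big\}.
\]
We can also compare errors at equal sample size and noise level. For
$\tau\ge\sigma>0$ and any operator $W\ge0$ one has
$\tau^2(\tau^2+W)^{-1}\le\tau^2(\sigma^2+W)^{-1}$. Raising the noise
therefore increases (\ref{curve}) by at most a factor $\tau^2/\sigma^2$.
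With (\ref{res_noise}) this gives
\begin{equation}
\frac{\eps_A(n,\sigma^2)}{\eps_B(n,\sigma^2)}\le1+\frac{3+z^2}{\sinh^2z}.
\label{ratio}
\end{equation}
At any positive noise level, $\eps_k/\eps$ thus tends to one exponentially in
$k$, uniformly over all sample sizes and scenarios.

\section{Comparison with existing bounds and related work}
\label{sec:comparison}

For $k=1$, the space $\cP_{\rm even}$ contains only constants, and
\begin{equation}
\eps_1(n,\sigma^2)=\sum_i\frac{\lam_i\sigma^2}{\sigma^2+n\lam_i}
\label{OV}
\end{equation}
is the lower bound of \citet{OV}. Since $\tau_1=1$, our guarantee becomes
$\eps_1(n,\sigma^2)\le\eps(n,\sigma^2)\le\eps_1(n,\sigma^2+1)$. This case is
known, and is the closest earlier result to (\ref{main}). \citet{AL} prove it
with boundedness relaxed to a fourth moment condition. Its upper half also
follows from the bound of \citet{TWO},
\[
\eps\le\eps_{\rm TWO}=\sum_i\lam_i\Big(1-\frac{n\lam_i}{c_i}\Big),\qquad
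c_i=(n-1)\lam_i+\sigma^2+\av{C(x,x)\phi_i^2(x)}_x .
\]

For $k=2$ we already have $\eps\le\eps_2\le\eps_{\rm TWO}$. Indeed, the
$i$-th matrix element in (\ref{curve}) is the minimum of
$\|v_i-\sum_lF^{(l)}h_l\|^2+\sigma^2\sum_l\|h_l\|^2$ over the $h_l$. The
choice $h_l=f_i(x_l)/c_i$ is unaffected by the truncation and gives
$1-n\lam_i/c_i$. It is also instructive to look at the `degenerate' scenario
with which \citet{SH} showed the spectrum to be insufficient. There the
inputs are discrete and $C$ is diagonal. Every even function of $\ff$ is then
(a limit of functions that are) quadratic, and every odd one linear. Hence
$\cP=L^2$, and $\eps_2$ is exact. Their example therefore leaves open whether
fourth order statistics are always enough.

Other approaches use different information. The variational approximation of
\citet{MO} involves the full input distribution. Purely spectral formulae
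have been made rigorous under concentration assumptions on the eigenfunctions
\citep{CM,MS}; we make no such assumptions. We know of no earlier result that
determines the accuracy attainable from statistics of order four or higher.

Several of our tools are borrowed. Replacing random variables by operators as
in (\ref{curve}) is the augmented space method of \citet{Mookerjee}, and
variational hierarchies of bounds based on correlation functions are
classical for composite materials \citep{Milton}. Exchanging one variable at
a time is Lindeberg's method, which is widely used for random matrices
\citep{Chatterjee,TV}. There one normally sums the errors from all the
exchanges; here each exchange is monotone, and so nothing accumulates with
$n$. The duality between matched moments and polynomial approximation, used
in the next section, is standard in statistical lower bounds \citep{WY,KV}
and, for sandwiching polynomials, in learning theory \citep{GKK}. The
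reweighting by $1/u$ below also appears in \citet{WY}. The point of the
present work is that, for learning curves, the single condition (\ref{adm})
is both sufficient and necessary.

\section{Can the bounds be improved?}
\label{sec:optimal}

A small example shows that the scale $k\sim1/\sigma$ is real, even for a
stationary covariance function. Take $C(x,x')=\cos(x-x')$, with $x$ uniformly
distributed either on the circle or on the vertices of a regular
$(2k+2)$-gon. The statistics of order $2k$ agree. Setting
$\cosh\gamma=1+\sigma^2$, the error after two examples is
\[
\av{\frac{\sigma^2}{\cosh\gamma-\cos(x_1-x_2)}}
=\frac{\sigma^2}{\sinh\gamma}\sum_{j=-\infty}^{\infty}
e^{-|j|\gamma}\av{\cos j(x_1-x_2)} .
\]
The sum is $1$ for the circle and $\coth[(k+1)\gamma]$ for the polygon, which
is large when $k\sigma\ll1$.

For the exact constants we need a more flexible scenario, which extends the
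degenerate one of \citet{SH}. Choose finitely many points $u_j\in(0,1]$ and
weights $\mu_j\ge0$, not all zero, with $\sum_j\mu_j/u_j\le1/2$. An input has
four independent parts: a label $\alpha$ uniform on $\{1,\ldots,N\}$, two
fair signs $s$ and $s'$, and a number $u$ which equals $u_j$ with probability
$\mu_j/u_j$ and is zero otherwise. Set
\begin{equation}
\ff=s\sqrt{1-u}\;\ev_0+s'\sqrt u\;\ev_\alpha .
\label{star}
\end{equation}
This scenario is uniform. With $\bar\mu=\sum_j\mu_j$, it has one eigenvalue
$1-\bar\mu$ and $N$ eigenvalues $\bar\mu/N$. A monomial in $\ff$ can have a
nonzero average only if all its exponents are even. If its degree is at most
$2k$ it is then, for each $\alpha$, a polynomial in $u$ of degree at most
$k$. Since $\av{u^{d+1}}=\sum_j\mu_ju_j^d$, the statistics of order $2k$
depend only on $N$ and on the sums $\sum_j\mu_ju_j^d$ for $0\le d<k$.

Now let $N\to\infty$ with $n/N\to t>0$. Mode $0$ is then learned perfectly
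and the other modes decouple. We show in App.~\ref{app:solvable} that, for
$\sigma>0$,
\begin{equation}
\eps(n,\sigma^2;\rho)\to\bar\mu\,w(\rho t),\qquad
w(t)=\av{\frac{\sigma^2}{\sigma^2+\sum_ju_jn_j}},
\label{limit}
\end{equation}
where the $n_j$ are independent Poisson variables with means $t\mu_j/u_j$,
and that
\begin{equation}
e^{-tJ}\le w(t)\le\frac1{1+tJ},\qquad
J=J(\sigma^2)=\sum_j\frac{\mu_j}{\sigma^2+u_j}.
\label{w_bounds}
\end{equation}
For $\sigma=0$ we still have $\liminf\eps(n,0)\ge\bar\mu\,e^{-tJ(0)}$.

Suppose that $(\sigma,\tau,\rho)$ is not admissible. The polynomials that
obey (\ref{adm}) at $k$ fixed points form a compact set. So (\ref{adm}) must
already be impossible on some finite set of points $u_j\in(0,1]$. Farkas'
lemma, applied to this finite system of linear inequalities, provides weights
$\mu_j,\tilde\mu_j\ge0$ with
\begin{equation}
\sum_j\mu_ju_j^d=\sum_j\tilde\mu_ju_j^d\quad(0\le d<k),\qquad
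\rho J(\tau^2)>\tilde J(\sigma^2).
\label{farkas}
\end{equation}
Tildes indicate quantities formed from the $\tilde\mu_j$. After a common
rescaling, the two sets of weights define scenarios (\ref{star}) with the
same statistics of order $2k$ and the same $\bar\mu$. For small $t>0$ we have
$1/[1+t\rho J(\tau^2)]<\exp[-t\tilde J(\sigma^2)]$. Taking
$n=\lfloor tN\rfloor$ with $N$ large, (\ref{limit}) and (\ref{w_bounds}) give
\begin{equation}
\eps(n,\tau^2;\rho)<\tilde\eps(n,\sigma^2).
\label{violation}
\end{equation}
This is our main result: {\em Inequality (\ref{main}) holds for all pairs of
scenarios with the same statistics of order $2k$ if and only if
$(\sigma,\tau,\rho)$ is admissible. The same is true if only uniform
scenarios with finitely many inputs are allowed.}

The optimality of $\eps_k$ follows. Let $\eps_-$ be any lower bound, and
$\eps_+$ any upper bound, that uses only statistics of order $2k$. Each takes
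the same values for the two scenarios in (\ref{violation}), so
\[
\eps_-(n,\tau^2;\rho)<\tilde\eps(n,\sigma^2),\qquad
\eps_+(n,\sigma^2)>\eps(n,\tau^2;\rho).
\]
No such bound can therefore satisfy the guarantee (\ref{main}) for an
inadmissible triple, while $\eps_k$ satisfies it for every admissible one. In
particular, neither the sample size factor $\coth^2z$ nor, at $\sigma=0$, the
added noise variance $\tau_k^2$ can be reduced. For the two noise levels
simulated by \citet{SH}, the unavoidable factors in sample size are as
follows.
\begin{center}
\begin{tabular}{l|ccccc}
order $2k$ & 2 & 4 & 6 & 10 & 20\\ \hline
$\sigma^2=0.05$ & 21 & 5.76 & 2.95 & 1.55 & 1.05\\
$\sigma^2=0.001$ & 1001 & 251 & 112 & 40.7 & 10.7
\end{tabular}
\end{center}

The same scenarios limit the accuracy of predictions at fixed $n$. For
$\sigma>0$, let $V_k$ be the supremum of
$\tilde\eps(n,\sigma^2)/\eps(n,\sigma^2)$ over all $n$ and all pairs of
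scenarios with the same statistics of order $2k$. Any approximation based on
these statistics, whether or not it is a bound, has a worst case error factor
of at least $V_k^{1/2}$. There is an absolute constant $c>0$ such that, for
all $k$ and $\sigma$,
\begin{equation}
\frac{c}{(1+z)^2\sinh^2z}\le V_k-1\le\frac{3+z^2}{\sinh^2z}.
\label{V}
\end{equation}
The upper bound is (\ref{ratio}), and the lower one is proved in
App.~\ref{app:solvable}. Thus $V_k$ is of order $(k\sigma)^{-2}$ for
$k\sigma\le1$. Solving (\ref{V}) for $z$ also shows that the smallest order
which guarantees a relative error $\delta$ is
\begin{equation}
2k=\frac{\ln(1/\delta)+O(\ln\ln(1/\delta))}{\arsinh\sigma}
\label{order}
\end{equation}
as $\delta\to0$, uniformly for $0<\sigma\le1$.

\section{How different can learning curves be for a given spectrum?}
\label{sec:spectra}

The spectrum of (\ref{star}) is rather special, and was tuned to the sample
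size. One might hope that low order statistics do better for the spectra met
in practice, at least when $n$ is large. We now show that they do not.

Fix $k$ and an infinite spectrum $\lam_1\ge\lam_2\ge\ldots>0$ with
$\sum_i\lam_i=1$. Let an input consist of fair signs $s_1,s_2,\ldots$ and
numbers $y_2,y_3,\ldots\in[0,1]$, all independent, and define
\begin{equation}
f_1=s_1\prod_{j\ge2}(1-y_j)^{1/2},\qquad
f_i=s_i\,y_i^{1/2}\prod_{2\le j<i}(1-y_j)^{1/2}\quad(i\ge2).
\label{stick}
\end{equation}
Then $\|\ff\|=1$, so the scenario is uniform. We give the $y_i$ the means
\[
\beta_i=\frac{\lam_i}{\lam_1+\sum_{j\ge i}\lam_j},\qquad
\lam_i\le\beta_i\le\lam_i/\lam_1 .
\]
The averages of the products in (\ref{stick}) then telescope, giving
$\av{f_if_j}=\lam_i\delta_{ij}$ as required. A monomial of degree at most
$2k$ with nonzero average is a product of at most $k$ squares $f_i^2$. It
therefore factorizes into polynomials of degree at most $k$ in the individual
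$y_j$. So the statistics of order $2k$ depend only on the first $k$ moments
of each $y_j$.

We build a `fast' and a `slow' scenario of this form. If $\beta_i>1/(4k^2)$
we set $y_i=\beta_i$ in both. For the remaining modes, App.~\ref{app:spectra}
provides two distributions for $y_i$, with mean $\beta_i$ and the same first
$k$ moments, such that
\begin{equation}
y_i\ge\beta_i/3\quad\mbox{(fast)},\qquad
y_i=0\ \mbox{ or }\ y_i\ge1/k^2\quad\mbox{(slow)}.
\label{supports}
\end{equation}
The two scenarios have the same statistics of order $2k$, and depend on
neither $n$ nor $\sigma$.

In the slow scenario, weak modes are rarely seen. Take $n\ge1$ and a mode
with $\lam_i\le\lam_1/(4k^2n)$. By Markov's inequality, $f_i$ is nonzero with
probability at most $k^2\beta_i\le1/(4n)$. With probability at least $3/4$ it
vanishes on the whole training set, and its coefficient then keeps its prior
variance. Combining this with the lower bound (\ref{OV}), we get
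\begin{equation}
\eps_{\rm slow}(n,\sigma^2)\ge\frac12\sum_{i:\ \lam_i\le\lam_*}\lam_i,
\qquad\lam_*=\frac1n\max\Big\{\sigma^2,\frac{\lam_1}{4k^2}\Big\}.
\label{slow}
\end{equation}
In the fast scenario, a fixed fraction of the examples carries information
about all modes at once. We show in App.~\ref{app:spectra} that
\begin{equation}
\eps_{\rm fast}(n,\sigma^2)\le
K\Big(\sum_{i>N}\lam_i+\frac{\sigma^2N}{n}+e^{-cn}\Big)
\qquad\mbox{for all }1\le N\le cn,
\label{fast}
\end{equation}
where $c,K>0$ depend only on $\lam_1$.

Now let $\lam_i\asymp i^{-r}$ with $r>1$, where $\asymp$ denotes equality up
to constant factors. {\em For all $k\ge1$, $n\ge1$ and $0\le\sigma\le1$, with
constants depending only on the spectrum,}
\begin{align}
\eps_{\rm fast}(n,\sigma^2)&\asymp
n^{-(r-1)}+\Big(\frac{\sigma^2}{n}\Big)^{(r-1)/r},
\label{pl_fast}\\
\eps_{\rm slow}(n,\sigma^2)&\asymp
n^{-(r-1)}+\Big(\frac{\sigma^2+k^{-2}}{n}\Big)^{(r-1)/r}.
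\label{pl_slow}
\end{align}
The lower bounds follow from (\ref{OV}), (\ref{slow}) and the inequality
$\eps\ge\sum_{i>n}\lam_i$ of \citet{MW}. For the upper bound in
(\ref{pl_fast}), take $N=\lfloor\min\{cn,(n/\sigma^2)^{1/r}\}\rfloor$ in
(\ref{fast}). If this is zero, $n$ is bounded and $\eps\le1$ suffices. The
argument works for all $\sigma^2\le2$. The upper bound in (\ref{pl_slow})
then follows from
$\eps_{\rm slow}(n,\sigma^2)\le\eps_{\rm fast}(n,\sigma^2+\tau_k^2)$, which
is a case of (\ref{main}).

Up to constants, the fast scenario thus learns as well as its spectrum
permits, and the slow one as badly as (\ref{main}) permits. This holds
simultaneously at all sample sizes and all noise levels $\sigma\le1$. For the
spectrum of the one-dimensional Ornstein--Uhlenbeck covariance function,
where $r=2$, the noise-free learning curves decay as $n^{-1}$ and $n^{-1/2}$.
For a geometric spectrum, such as that of the radial basis function
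covariance with one-dimensional Gaussian inputs, the contrast is stronger.
Without noise, (\ref{fast}) gives exponential decay, while (\ref{slow}) gives
an error of order at least $1/(k^2n)$.

\section{Conclusion}

For GP regression with a correct prior of variance at most one, we have
reduced the comparison of learning curves with equal eigenfunction statistics
to the polynomial condition (\ref{adm}). This condition is necessary as well
as sufficient, and the bounds $\eps_k$ attain the accuracy that it allows.
Within the hierarchy of eigenfunction averages, the question of \citet{SH} is
therefore answered by (\ref{order}). The required order grows as the square
root of the signal-to-noise ratio. It does not grow with the sample size or
the input dimension. Without noise, no finite order determines even the
exponent of the learning curve.

Several questions remain. Our results concern information rather than
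computation: evaluating $\eps_k$ for $k>1$ means solving a linear system
whose size grows rapidly with $n$, and a cheaper bound with the same
guarantees would be valuable. The scenarios of Sec.~\ref{sec:spectra} share
their spectra with familiar covariance functions but are otherwise
artificial, and a lower order may suffice for smooth covariance functions in
low dimension. Finally, we have not excluded that information of a different
kind, not polynomial in the eigenfunctions, describes the low noise regime
more economically.

\appendix

\section{Solving the polynomial problem}
\label{app:poly}

Write $g(q)=1-(\sigma^2+q)p(q)$. Condition (\ref{adm}) then asks for a
polynomial $g$ of degree at most $k$ with
\begin{equation}
g(-\sigma^2)=1,\qquad
0\le g(q)\le1-\rho\,\frac{\sigma^2+q}{\tau^2+q}\quad\mbox{on }[0,1].
\label{g}
\end{equation}
Admissibility is preserved when $\rho$ is decreased or $\tau$ increased. We
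abbreviate $m=k+1$ and $\omega=\arsinh\sigma$, and write $T_k$ for the
Chebyshev polynomials.

Consider first $\tau=\sigma>0$. The condition is $0\le g\le1-\rho$, which
excludes $\rho=1$. For $\rho<1$, the polynomial $2g/(1-\rho)-1$ is bounded by
one in modulus on $[0,1]$. By Chebyshev's extremal property \citep{Rivlin},
its value at $-\sigma^2$ is at most $T_k(1+2\sigma^2)=\cosh2z$. Hence
$(1+\rho)/(1-\rho)\le\cosh2z$, i.e.\ $\rho\le\tanh^2z$. The polynomial
$T_k(1-2q)$ attains equality, and (\ref{res_rho}) follows.

Next let $\sigma=0$ and $\rho=1$, so that we need $g(0)=1$ and
$0\le(1+q/\tau^2)g\le1$. Substitute $q=(1+\tau_k^2)\sin^2\alpha-\tau_k^2$,
which maps $\alpha\in[\pi/2m,\pi/2]$ onto $[0,1]$. The function
$\sin^2m\alpha$ is a polynomial of degree $m$ in $q$. It has one zero at
$q=-\tau_k^2$, and its other $k$ zeros, counted with multiplicity, lie in
$(0,1]$. Thus
\[
g_*(q)=\frac{\sin^2m\alpha}{1+q/\tau_k^2}
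\]
is a polynomial of degree $k$, and it satisfies (\ref{g}) for $\tau=\tau_k$.
The numerator is stationary at $q=0$, so $g_*'(0)=-1/\tau_k^2$.

To see that $\tau_k$ is minimal, let $p_*=(1-g_*)/q$, and let
$0=q_1<\ldots<q_m=1$ correspond to $\alpha=j\pi/2m$. Then
$p_*(q_j)=1/(\tau_k^2+q_j)$ for odd $j$, including $j=1$, and
$p_*(q_j)=1/q_j$ for even $j$. If $p$ satisfied (\ref{adm}) with
$\tau<\tau_k$, then $p-p_*$ would be positive at $q_j$ for odd $j$ and
nonpositive for even $j$. Its $k$-th divided difference on these $k+1$ points
would be nonzero, which is impossible for a polynomial of degree less than
$k$. This proves (\ref{res_tau}).

Finally let $\sigma>0$ and $\rho=1$. Suppose that we have a polynomial
$g_0(q)=\prod_{j=1}^k(1-q/a_j)$ with all $a_j>0$, and that
\begin{equation}
0\le(1+\kappa q)g_0(q)\le1\quad\mbox{on }[0,1],\qquad
\kappa=\sum_j1/a_j=-g_0'(0).
\label{g0}
\end{equation}
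Set $E=g_0(-\sigma^2)$ and $\Delta=\sigma^2/(E-1)$. The product form gives
$E\ge1+\kappa\sigma^2$ and $1/E\ge e^{-\kappa\sigma^2}\ge1-\kappa\sigma^2$,
that is, $\kappa\le1/\Delta\le E\kappa$. Therefore, on $[0,1]$,
\[
0\le\frac{g_0(q)}E\le\frac1{E+E\kappa q}\le\frac1{E+q/\Delta}
=\frac{\Delta}{\sigma^2+\Delta+q}.
\]
So $g=g_0/E$ satisfies (\ref{g}) with $\tau^2=\sigma^2+\Delta$. Choosing
$g_0=g_*$ gives $\Delta\le1/\kappa=\tau_k^2$, which is the first alternative
in (\ref{res_noise}).

For the second, take $g_0=\sin^2m\alpha/(m^2\sin^2\alpha)$ with
$q=\sin^2\alpha$. Here $a_j=\sin^2(j\pi/m)$ and $\kappa=(m^2-1)/3$. For
$0\le\alpha<\pi/m$ all factors of $g_0$ are positive, so
$g_0\le e^{-\kappa q}\le1/(1+\kappa q)$. For $\pi/m\le\alpha\le\pi/2$ we have
$q\ge4/m^2$ and $(1+\kappa q)g_0\le1/(m^2q)+\kappa/m^2<1$. Thus (\ref{g0})
holds. Using $\cosh x\ge(\sinh x)/x$ twice,
\[
\sqrt E=\frac{\sinh m\omega}{m\sinh\omega}
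=\frac{\sinh z\,\coth\omega+\cosh z}{m}\ge\frac{\sinh z}{z}.
\]
It follows that $\Delta/\sigma^2\le z^2/(\sinh^2z-z^2)\le(3+z^2)/\sinh^2z$.
The last step is equivalent to $\sinh^2z\ge z^2+z^4/3$.

\section{The solvable scenario}
\label{app:solvable}

We first derive (\ref{limit}). For a given training set, let
$S_\alpha=\sum_lf_\alpha^2(x_l)$. Let $m_\alpha$ be the number of examples
with label $\alpha$, and $m_0$ the number with $u=0$. The matrix to be
inverted in (\ref{eps}) is diagonal apart from its row and column $0$, so its
inverse $\GG$ obeys
\[
G_{\alpha\alpha}=\frac{\sigma^2}{\sigma^2+S_\alpha}+b_\alpha^2G_{00},\qquad
b_\alpha=\frac{\sum_lf_\alpha(x_l)f_0(x_l)}{\sigma^2+S_\alpha}.
\]
By the Cauchy--Schwarz inequality,
$b_\alpha^2\le m_\alpha S_\alpha/(\sigma^2+S_\alpha)^2\le
m_\alpha/(4\sigma^2)$. Discarding all examples with $u\ne0$ shows that
$G_{00}\le\sigma^2/(\sigma^2+m_0)$. Hence
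\[
0\le\tr\LL\GG-\frac{\bar\mu}{N}\sum_\alpha
\frac{\sigma^2}{\sigma^2+S_\alpha}
\le\Big(1+\frac{n}{4\sigma^2N}\Big)\frac{\sigma^2}{\sigma^2+m_0}.
\]
Each example is retained and has $u=0$ with probability at least $\rho/2$, so
the average of the right hand side tends to zero. For fixed $\alpha$, the
numbers of retained examples with that label and with $u=u_j$ converge to
independent Poisson variables with means $\rho t\mu_j/u_j$. This gives
(\ref{limit}). Also, $G_{\alpha\alpha}=1$ whenever $S_\alpha=0$, at any noise
level. For $\rho=1$ this event has limiting probability $e^{-tJ(0)}$, which
gives the statement for $\sigma=0$.

For (\ref{w_bounds}), write $S=\sum_ju_jn_j$. The lower bound follows by
averaging $\sigma^2/(\sigma^2+S)\ge\prod_j[\sigma^2/(\sigma^2+u_j)]^{n_j}$.
For the upper bound, the Poisson identity
$\av{n_jh(n_j)}=\av{n_j}\av{h(n_j+1)}$ yields
\[
1-w=t\sum_j\mu_j\av{\frac1{\sigma^2+S+u_j}}
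\ge t\sum_j\mu_j\av{\frac{\sigma^2}{(\sigma^2+S)(\sigma^2+u_j)}}=tJw .
\]

We turn to the lower bound in (\ref{V}). Take any $\rho\in(\tanh^2z,1)$. By
(\ref{res_rho}) and (\ref{farkas}), there are two sets of weights with
matching moments and $\tilde J<\rho J$ at noise variance $\sigma^2$. We
measure $t$ in units of $1/J$, which amounts to setting $J=1$. By
(\ref{limit}), both $\tilde w(t)/w(t)$ and its reciprocal are at most $V_k$,
for every $t$.

At $t=1/\rho$, (\ref{w_bounds}) gives $V_k\ge(1+1/\rho)/e$. Letting
$\rho\to\tanh^2z$, we find $V_k\ge(2+1/\sinh^2z)/e$. For $z\le1/2$ this
implies $V_k-1\ge1/(4\sinh^2z)$, as required.

For $z>1/2$ we use the representation
\[
w(t)=\int_0^\infty\!dy\,e^{-y-t\Phi(y)},\qquad
\Phi(y)=\sum_j\frac{\mu_j}{u_j}\big(1-e^{-yu_j/\sigma^2}\big).
\]
Since $1-e^{-ya}\le\min\{1,ya\}\le(1+y)a/(1+a)$, we have
$0\le\Phi(y)\le(1+y)J=1+y$. Consequently, for $t\ge0$,
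\[
0\le(-1)^jw^{(j)}(t)\le\int_0^\infty\!dy\,e^{-y}(1+y)^j\le e\,j!\,,
\]
and the same holds for $\tilde w$. The difference $D=\tilde w-w$ is therefore
within $e\,2^{-L-1}$ of its Taylor polynomial of degree $L$ on $[0,1/2]$.
Furthermore $D'(0)=1-\tilde J>1-\rho$, and $|D|\le V_k-1$ because
$w,\tilde w\le1$. Markov's polynomial inequality \citep{Rivlin} says that, on
an interval of length $1/2$, the derivative of a polynomial of degree $L$ is
at most $4L^2$ times the maximum modulus of the polynomial. Applying this and
letting $\rho\to\tanh^2z$ gives
\[
\frac1{\cosh^2z}\le4L^2(V_k-1)+2eL^22^{-L}.
\]
Choose $L=\lceil L_0(1+z)\rceil$, with an absolute constant $L_0$ large
enough to make the last term at most $e^{-2z}/2\le1/(2\cosh^2z)$. Then
$V_k-1\ge1/(8L^2\cosh^2z)$. As $\coth z$ is bounded for $z>1/2$, this
completes the proof of (\ref{V}).

\section{The fast and slow scenarios}
\label{app:spectra}

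We construct the distributions in (\ref{supports}) for a given mean
$0<\beta\le1/(4k^2)$. For $k\ge2$, let $u_1,\ldots,u_k$ be the extremal
points of the Chebyshev polynomial of degree $k-1$ mapped to $[1/k^2,1]$. Let
$\ell_j$ be the Lagrange polynomials for these points. For $0<b<1/k^2$ the
values $\ell_j(b)$ alternate in sign, so $\sum_j|\ell_j(b)|$ is the modulus
of the mapped Chebyshev polynomial at $b$. This is largest for $b\to0$,
giving
\[
\sum_j|\ell_j(b)|\le T_{k-1}\Big(\frac{k^2+1}{k^2-1}\Big)
=\cosh\Big[(k-1)\ln\frac{k+1}{k-1}\Big]\le\cosh2<4 .
\]
For $k=1$, take $u_1=1$ and $\ell_1=1$.

Let $0<b\le\beta$ and $d_j=b\,\ell_j(b)/u_j$, so that
$\sum_j|d_j|\le4k^2b\le1$. For any polynomial $h$ of degree at most $k$,
interpolation of $[h(u)-h(0)]/u$ gives
\[
h(b)=\Big(1-\sum_jd_j\Big)h(0)+\sum_jd_jh(u_j).
\]
Split $d_j=d_j^+-d_j^-$ into positive and negative parts, and put
$Z=1+\sum_jd_j^-$. The probability distributions
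\[
\nu_{\rm fast}=\frac1Z\Big[\delta_b+\sum_jd_j^-\delta_{u_j}\Big],\qquad
\nu_{\rm slow}=\frac1Z\Big[\Big(1-\sum_jd_j\Big)\delta_0
+\sum_jd_j^+\delta_{u_j}\Big]
\]
then have the same first $k$ moments. Because $\sum_j\ell_j=1$, the negative
parts of the $\ell_j(b)$ sum to at most $3/2$. The mean of $\nu_{\rm fast}$
thus lies between $b$ and $5b/2$. It is continuous in $b$, and so equals
$\beta$ for some $b\in[\beta/3,\beta]$. This choice satisfies
(\ref{supports}).

It remains to prove (\ref{fast}). The posterior mean has the smallest average
error of all predictors, so it is enough to analyse a least squares fit. We
do this by the small ball method of \citet{KM}. Write $R=\sum_{i>N}\lam_i$,
and call an input {\em good} if
\[
f_1^2\ge\lam_1/2,\qquad\sum_{i>N}f_i^2\le4R/\lam_1 .
\]
The first condition has probability at least $\lam_1/2$, because
$f_1^2\le1$ has mean $\lam_1$. The second fails with probability at most
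$\lam_1/4$. An input is therefore good with probability at least $\lam_1/4$,
and this event does not involve the signs. In the fast scenario
$y_i\ge\lam_i/3$ for every $i\ge2$. By (\ref{stick}), good inputs then have
$\phi_i^2\ge\lam_1/6$ for all $i$.

Let $\psi=(\phi_1,\ldots,\phi_N)$ for good inputs and $\psi=0$ otherwise, and
let $a$ be a unit vector. Given the $y_j$ of a good input, $a\cdot\psi$ is a
weighted sum of independent signs. Its variance is at least $\lam_1/6$, and
its fourth moment is at most three times the squared variance. By the
Paley--Zygmund inequality, $(a\cdot\psi)^2\ge\lam_1/12$ with conditional
probability at least $1/12$. Using symmetry, the half-space
$a\cdot\psi\ge(\lam_1/12)^{1/2}$ has total probability at least $\lam_1/96$.

The Vapnik--Chervonenkis inequality \citep[Chs.~12 and 13]{DGL} states that,
for $n>2(N+1)$, the frequencies of all half-spaces of ${\mathbb R}^N$ in $n$
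independent draws are within $\eta$ of their probabilities, except on an
event of probability at most
\[
8\,[en/(N+1)]^{N+1}e^{-n\eta^2/32}.
\]
Take $\eta=\lam_1/192$. For a sufficiently small $c$, depending only on
$\lam_1$, this probability is at most $8e^{-cn}$ whenever $1\le N\le cn$.
Outside the exceptional event,
\begin{equation}
\sum_l\psi(x_l)\psi(x_l)\T\ge\frac{n\lam_1^2}{2304}\,\II .
\label{smallball}
\end{equation}

If (\ref{smallball}) fails we predict zero, with average error $1$. If it
holds, we fit the coefficients of $\phi_1,\ldots,\phi_N$ by least squares on
the good examples and set the others to zero. Condition on the $y_j$ and the
first $N$ signs of all the training inputs. This fixes the $\psi(x_l)$ and
the event (\ref{smallball}). The residuals of the good examples, consisting
of the noise and the modes $i>N$ of the target, have zero mean and variance
at most $\sigma^2+4R/\lam_1$. They are uncorrelated, because the remaining
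signs are independent between examples. The mean squared error of the fitted
coefficients is thus at most this variance times the trace of the inverse of
the matrix in (\ref{smallball}). Altogether,
\[
\eps_{\rm fast}\le R+\Big(\sigma^2+\frac{4R}{\lam_1}\Big)
\frac{2304\,N}{n\lam_1^2}+8e^{-cn},
\]
and since $N\le n$ this gives (\ref{fast}).

\end{document}
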